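# D-Scales of Polynomial Order Suffice for Rank-One Rational Systems with Repeated Complex Full-Block Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a dynamic D-scale needs to certify the peak structured singular value (SSV) of a rank-one system. The system is a stable rational matrix of order $\nu$. The uncertainty consists of repeated complex full-blocks, with $r$ blocks in total when repetitions are counted. We prove that every level above the peak SSV is certified by a scale whose order is polynomial in $\nu$ and $r$. The bound does not depend on the pole locations or on how close the level is to the peak. We also give a closed-form scale of order at most $r2^{r-1}\nu$, and show that order $r\nu/4$ can be necessary. The rank assumption is essential: for a third-order system of rank two, D-scales are asymptotically exact, but no fixed order is.

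## 1 Introduction

This paper studies the order of the D-scales that certify the peak structured singular value (SSV) of a rank-one system. For a constant rank-one matrix with repeated scalars and non-repeated full-blocks, the SSV is explicit and equals its convex upper bound [2–4]. Mushtaq, Seiler and Hemati [1] extended the explicit solution to repeated complex full-blocks and maximized it over a frequency grid. To certify all frequencies at once, or to perform a step of D-K iteration, one uses a rational scale $D(s)$.

Rational scales approach the frequency-wise upper bound as their order grows [5, 6], but the order supplied by these arguments depends on the margin. In practice the order is a tuning parameter [7, 8], and the rank-one synthesis theory of [9] also leaves the order of its multipliers free. Margin-independent degree bounds are known for parameter-dependent Lyapunov matrices [10], which solve a linear equation. Optimal D-scales instead involve matrix square roots. Approximating these by Newman's method [11] gives an order that grows like the squared logarithm of the inverse margin.

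We show that for rank-one rational systems the margin plays no role. We know of no earlier bound of this kind for these systems, even with an arbitrary number of scalar blocks. Theorem 3.1 gives a closed-form scale whose order is linear in the plant order but exponential in the number of blocks. The main result, Theorem 4.1, gives an order polynomial in both. Its key step is that the margin, continued analytically in the frequency, controls the branching of the square root.

Section 5 evaluates the closed form for the structure $I_3\otimes\Delta_1$ used in fluid flows [1, 12]. It also shows that both theorems fail in rank two.

## 2 Background: Structured Singular Value and Dynamic Scales

As in [1], the uncertainty set is
$$\mathbf\Delta=\{\mathrm{diag}(I_{r_1}\otimes\Delta_1,\dots,I_{r_n}\otimes\Delta_n):\Delta_i\in\mathbb C^{k_i\times k_i}\}\subset\mathbb C^{m\times m}.$$
Put $r=\sum_i r_i$. Rectangular blocks are covered by padding the system with zeros. The SSV $\mu(M)$ is the reciprocal of the least induced 2-norm $\|\Delta\|$ of a $\Delta\in\mathbf\Delta$ with $\det(I-M\Delta)=0$. It is zero if there is no such $\Delta$.

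Let $M=uv^{\mathrm H}$. Partition $u$ into vectors $u_{i,j}\in\mathbb C^{k_i}$ according to $\mathbf\Delta$, and set $U_i=[u_{i,1}\ \cdots\ u_{i,r_i}]$. Define $V_i$ from $v$ in the same way. Theorem 3.1 of [1] states that
$$\mu(uv^{\mathrm H})=\sum_{i}\sum_j\sigma_j(U_iV_i^{\mathrm H}).\tag{1}$$

Now let $M(s)$ be a stable proper rational matrix, possibly with complex coefficients. Write $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ and $\mu_{\max}=\sup_{\omega\in\overline{\mathbb R}}\mu(M(\mathrm i\omega))$. The *order* of a rational matrix is its McMillan degree. Its *degree* is the least $e$ for which it is a matrix polynomial divided by a scalar polynomial, both of degree at most $e$.

A *scale* is a matrix $D(s)=\mathrm{diag}(D_i(s)\otimes I_{k_i})$, where each $D_i$ is $r_i\times r_i$ and both $D_i$ and $D_i^{-1}$ are stable, proper and rational. By the order of the scale we mean the sum of the orders of the $D_i$, so identical copies are counted once. Define
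$$\gamma_d(M)=\inf\{\|DMD^{-1}\|_\infty: D\text{ is a scale of order at most }d\}.$$
Scales commute with $\mathbf\Delta$, so $\gamma_d(M)\ge\mu_{\max}$. The question is whether equality holds for a finite $d$, and how large $d$ must be.

We use spectral factorization [13] in two forms:

1. A rational matrix of order $2e$ that is bounded and positive definite on $\overline{\mathbb R}$ equals $D(\mathrm i\omega)^{\mathrm H}D(\mathrm i\omega)$, where $D$ and $D^{-1}$ are stable, proper and of order $e$.
2. A matrix polynomial of degree $2e$ that is positive definite on $\mathbb R$ equals $R_0^{\mathrm H}R_0$ there, where $R_0$ is a square matrix polynomial of degree $e$.

## 3 A Closed-Form Scale

Call an $r\times r$ rational matrix $A(\omega)$ *admissible* if it is bounded, $A\succ0$ and $\mathrm{Tr}\,A^{1/2}<1$ on $\overline{\mathbb R}$. A *majorant* of $A$ is a rational matrix $T$ that is Hermitian on $\overline{\mathbb R}$ and satisfies
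$$T\succeq A^{1/2},\qquad \mathrm{Tr}\,T\le1\qquad\text{on }\overline{\mathbb R}.$$

**Lemma 3.1.** *Suppose that every admissible $r\times r$ matrix of degree at most $2\nu$ has a majorant of degree at most $e$. Let $M(s)$ be stable, proper, rational, of rank one and of order at most $\nu$. Then $\gamma_d(M)=\mu_{\max}$ for $d\ge r(\nu+e/2)$.*

*Proof.* Write $M$ over a stable scalar denominator of degree $\nu$. The numerator has rank one, so it is a polynomial column times a polynomial row, with degrees adding to at most $\nu$. Splitting the denominator accordingly gives $M(\mathrm i\omega)=u(\omega)v(\omega)^{\mathrm H}$. Here $u$ and $v$ are proper, with denominators $p_1,p_2$ that have no real zeros and have degrees $\nu_1+\nu_2=\nu$.

Let $P=\mathrm{diag}(U_i^{\mathrm H}U_i)$ and $Q=\mathrm{diag}(V_i^{\mathrm H}V_i)$. By (1), $\mu(M(\mathrm i\omega))$ is the sum of the square roots of the eigenvalues of $PQ$. A scale replaces $U_i$ by $U_iD_i^{\mathrm T}$ and $V_i$ by $V_i\overline{D_i}^{\,-1}$. Hence
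$$\|DMD^{-1}\|^2=\mathrm{Tr}(PX)\,\mathrm{Tr}(QX^{-1}),\qquad X=\mathrm{diag}\big((D_i^{\mathrm H}D_i)^{\mathrm T}\big).\tag{2}$$

Fix $\gamma>\mu_{\max}$. For $\alpha>0$, factor $P+\alpha I=R^{\mathrm H}R$, where $p_1R$ is a block-diagonal polynomial of degree $\nu_1$. The block-diagonal matrix
$$A=\gamma^{-2}R(Q+\alpha I)R^{\mathrm H}$$
has degree at most $2\nu$. It is admissible for small $\alpha$, by compactness of $\overline{\mathbb R}$.

Take a majorant $T$ of degree at most $e$. It remains a majorant when its off-diagonal blocks are deleted. After deleting them, set $X=R^{-1}TR^{-\mathrm H}$. Then
$$\mathrm{Tr}(PX)\le\mathrm{Tr}\,T\le1,\qquad \mathrm{Tr}(QX^{-1})\le\gamma^2\,\mathrm{Tr}(AT^{-1})\le\gamma^2\,\mathrm{Tr}\,A^{1/2}<\gamma^2 .$$
The $i$th block of $X$ is bounded and positive definite on $\overline{\mathbb R}$, and has order at most $r_i(2\nu+e)$. Spectral factorization of the transposed blocks gives a scale of order at most $r(\nu+e/2)$. By (2), $\|DMD^{-1}\|_\infty<\gamma$. ∎

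The next theorem follows by writing down a majorant.

**Theorem 3.1.** *Let $M(s)$ be stable, proper, rational, of rank one and of order at most $\nu$. Then $\gamma_d(M)=\mu_{\max}$ for $d\ge r2^{r-1}\nu$.*

*Proof.* Let $A$ be admissible. At a fixed frequency write $A^{1/2}=\sum_j\sigma_j\Pi_j$, with rank-one orthogonal projections $\Pi_j$. Since $\sum_j\sigma_j<1$, the function
$$f(\tau)=e^{-\tau}\prod_{l=1}^r\sinh(\tau\sigma_l)$$
decays exponentially. Define $T=\sum_jt_j\Pi_j$, where
$$t_j=\frac{\int_0^\infty\sigma_j\coth(\tau\sigma_j)f(\tau)\,d\tau}{\int_0^\infty f(\tau)\,d\tau}.$$
Then $t_j>\sigma_j$. Moreover $f'=\big(\sum_j\sigma_j\coth(\tau\sigma_j)-1\big)f$ and $f(0)=f(\infty)=0$, so $\sum_jt_j=1$.

It remains to show that $T$ is rational. For $\epsilon\in\{\pm1\}^r$, put $[\epsilon]=\prod_l\epsilon_l$ and $\delta_\epsilon=1-\sum_l\epsilon_l\sigma_l$. Expanding in exponentials gives
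$$t_j=\frac{\sum_\epsilon[\epsilon]\,\epsilon_j\sigma_j/\delta_\epsilon}{\sum_\epsilon[\epsilon]/\delta_\epsilon}.\tag{3}$$
Both sums are odd in every $\sigma_l$. Multiply them by the positive number $\prod_\epsilon\delta_\epsilon/\prod_l\sigma_l$. They become polynomials in $\sigma_1^2,\dots,\sigma_r^2$ of degree at most $\lfloor(2^r-r)/2\rfloor\le2^{r-1}-1$.

The denominator is symmetric. The numerator is symmetric in the $\sigma_l^2$ with $l\ne j$, so it is a polynomial in $\sigma_j^2$ with symmetric coefficients, the same for every $j$. Thus $T$ is a ratio of polynomials of degree at most $2^{r-1}-1$ in the entries of $A$. Apply Lemma 3.1 with $e=2\nu(2^{r-1}-1)$. ∎

**Remark 3.1.** For $\nu=0$, the theorem says that the D-scale bound equals (1). By (2), this special case is Alberti's variational formula for the fidelity [14]. If $M(s)$ has real coefficients, Theorems 3.1 and 4.1 hold with real scales of twice the order. Indeed, the scaled norm condition is a linear matrix inequality in $X$, so $X(\omega)$ can be replaced by $X(\omega)+\overline{X(-\omega)}$.

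**Remark 3.2.** Any rational formula in the entries of $A$ that always yields a majorant has exponential degree. For diagonal $A$, write its first diagonal entry as $\Phi(\sigma^2)/\phi(\sigma^2)$. The nonzero polynomial $\Phi(\sigma^2)-\sigma_1\phi(\sigma^2)$ must vanish when $\sum_j\sigma_j=1$. By evenness it vanishes on all $2^{r-1}$ hyperplanes $\sigma_1\pm\sigma_2\pm\dots\pm\sigma_r=1$. The construction below is therefore adapted to the given system.

## 4 Scales of Polynomial Order (Main Result)

Let $A$ be admissible of degree at most $2\nu$, with $\nu\ge1$. We write $x$ for real frequency, $z$ for complex frequency and $B(c,\rho)$ for an open disc. **The letter $K$ denotes a positive integer bounded by $(2r\nu)^C$ with $C$ absolute. It may increase from one occurrence to the next.** Standard facts on subharmonic functions are taken from [19].

We may assume that $A(x)$ has distinct eigenvalues for every $x\in\overline{\mathbb R}$. Indeed, Hermitian matrices with a repeated eigenvalue form a semialgebraic set of codimension three. Hence $A+H$ has distinct eigenvalues on $\overline{\mathbb R}$ and is admissible for a generic small constant $H\succ0$. A majorant of $A+H$ is also a majorant of $A$.

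Let $\Lambda$ consist of $\pm\mathrm i$, the poles of $A$, and the zeros of $\det A$ and of the discriminant of its characteristic polynomial. It has at most $K$ points, none on $\overline{\mathbb R}$. We use real Möbius changes of variable freely, carrying $\Lambda$ along. They preserve degrees and these properties.

Off $\Lambda$, the matrix $A$ has distinct nonzero eigenvalues $\sigma_j^2$, with spectral projections $\Pi_j$. Its square roots are the locally holomorphic matrices $\tilde S=\sum_j\pm\sigma_j\Pi_j$, which we call *branches*. Put $\tilde\delta=1-\mathrm{Tr}\,\tilde S$. On $\overline{\mathbb R}$, let $S=A^{1/2}$, and let $\delta=1-\mathrm{Tr}\,S>0$ be the margin. There every branch is Hermitian and $S-\tilde S\succeq0$. This gives the key inequality
$$\|S-\tilde S\|\le\mathrm{Tr}(S-\tilde S)=\tilde\delta-\delta\le\tilde\delta\qquad\text{on }\overline{\mathbb R}.\tag{4}$$

We will approximate $S$ to within a small multiple of $\delta(x)$ at each $x$. The first lemma carries (4) into the complex plane. On a disc that misses $\Lambda$, let $Y$ be the linear span of $1$ and the entries of all the $\sigma_j\Pi_j$.

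The proof combines the associated curves of Weyl and Ahlfors [15] with the classical Wronskian method [16]. Related zero counts for linear combinations of radicals are studied in [17].

**Lemma 4.1.** *Suppose that $B(c,16\rho)$ misses $\Lambda$, and let $g\in Y$. Then:*

*(a) $\sup_{B(c,2\rho)}|g|\le2^K\sup_{B(c,\rho)}|g|$.*

*(b) $\sup_{B(c,\rho)}|g|\le2^K\sup_\Gamma|g|$ for every arc $\Gamma\subset\overline{B(c,\rho)}$ that joins $c$ to the boundary.*

*(c) Either $g$ is constant or $g'$ has at most $K$ zeros in $B(c,\rho)$.*

*Proof.* Normalize $c=0$ and $\rho=1$. The proof of (a) has three steps.

*(i) Choice of a base point.* We have $\Pi_j=\prod_{l\ne j}(A-\sigma_l^2I)/(\sigma_j^2-\sigma_l^2)$, and the discriminant has degree at most $K$. Therefore
$$\sigma_j\Pi_j=O(|z-\lambda|^{-K})\qquad\text{near each }\lambda\in\Lambda.\tag{5}$$
List $1$ and the entries of the $\sigma_j\Pi_j$ in a vector. Multiply it by $\varpi=\prod_{\lambda\in\Lambda}(z-\lambda)^\kappa$ and call the result $y$. By (5) and Cauchy's estimates, we can choose $\kappa\le K$ so that $y$ and its first $r^3$ derivatives are bounded near $\Lambda$. They are $O(|z|^K)$ at infinity.

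Since $|\varpi|$ varies by a factor of at most $2^K$ on $B(0,2)$, it suffices to prove (a) for $g\in\varpi Y$. Let $N=\dim Y\le r^3+1$ and
$$\psi_k=\log\|y\wedge y'\wedge\dots\wedge y^{(k-1)}\|,\qquad1\le k\le N,$$
where the norm is Euclidean. Analytic continuation only permutes the components of $y$ and changes their signs, so $\psi_k$ is single-valued. It is not identically $-\infty$, and it is bounded above near $\Lambda$. Hence it extends to a subharmonic function on $\mathbb C$, which is at most $K\log|z|+O(1)$ at infinity.

The function $\Psi_k(t)=\max_{|z|\le t}\psi_k$ is convex in $\log t$, so its slope is at most $K$. Thus $\Psi_k(8)-\Psi_k(1/2)\le K$. Apply the sub-mean inequality on the disc of radius $1$ centered at a point where $\Psi_k(1/2)$ is attained. It shows that the nonnegative function $\Psi_k(8)-\psi_k$ has mean at most $K$ on $B(0,1/2)$. Summing over $k$, we find $z_0\in B(0,1/2)$ with
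$$\psi_k(z_0)\ge\Psi_k(8)-K\qquad\text{for all }k.\tag{6}$$

*(ii) Bounds on Wronskians.* Apply Gram–Schmidt to $y(z_0),\dots,y^{(N-1)}(z_0)$ to obtain $e_1,\dots,e_N$. Let $h_k$ be the multiple of $e_k^{\mathrm H}y$ with $h_k^{(k-1)}(z_0)=1$. Its lower derivatives vanish at $z_0$, so the $h_k$ form a basis of $\varpi Y$.

Let $W_k$ be the Wronskian of $h_1,\dots,h_k$, with $W_0=1$. It is a constant multiple of the inner product of $y\wedge\dots\wedge y^{(k-1)}$ with $e_1\wedge\dots\wedge e_k$. These two vectors are parallel at $z_0$. By (6),
$$W_k(z_0)=1,\qquad|W_k|\le2^K\quad\text{for }|z-z_0|\le7.$$

By Jensen's formula, $W=\prod_kW_k$ has at most $K$ zeros $\zeta$ in $B(z_0,6)$. Write
$$W=W^\circ\prod_\zeta\frac{\zeta-z}{\zeta-z_0}.$$
Each factor has modulus at least $1/6$ on $|z-z_0|=7$, so $|W^\circ|\le2^K$ inside that circle. Also $W^\circ(z_0)=1$, and $W^\circ$ has no zero in $B(z_0,6)$. Harnack's inequality gives $|W^\circ|\ge2^{-K}$ for $|z-z_0|\le4$.

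Choose a circle about $z_0$, of radius between $3$ and $4$, at distance at least $1/K$ from every $\zeta$. Choose a radial segment of it that makes an angle of at least $1/K$ with every $\zeta-z_0$. On the circle and the segment each factor has modulus at least $1/K$. Hence $|W|\ge2^{-K}$ there, and so $2^{-K}\le|W_k|\le2^K$ for every $k$.

*(iii) Bounds on the basis.* Fix $k$. For $j\le k$, let $g_j$ be the Wronskian of $h_1,\dots,h_{j-1},h_k$ divided by $W_j$. Then $g_k=1$ and $h_k=W_1g_1$. For $j<k$, Jacobi's identity gives
$$g_j'=\frac{W_{j-1}W_{j+1}}{W_j^2}\,g_{j+1},\qquad g_j(z_0)=0.$$
Integrating along the segment and then around the circle gives $|h_k|\le2^K$ on the circle. By the maximum principle the same bound holds on $B(z_0,3)\supset B(0,2)$.

The matrix $[h_k^{(j-1)}(z_0)]$ is triangular, with unit diagonal and entries at most $2^K$. Its inverse therefore has entries at most $2^K$. If $g=\sum_kc_kh_k$, Cauchy's estimates on $B(z_0,1/2)$ give $|c_k|\le2^K\sup_{B(0,1)}|g|$. This proves (a).

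For (b), Beurling's estimate bounds the harmonic measure of $\Gamma$ in $B(0,2)\setminus\Gamma$ below by an absolute constant $\alpha>0$ on $B(0,1)$. The two-constants theorem gives
$$\sup_{B(0,1)}|g|\le\big(\sup_\Gamma|g|\big)^\alpha\big(\sup_{B(0,2)}|g|\big)^{1-\alpha},$$
and (b) follows from (a).

For (c), apply (a) to $g-g(0)$ to get $\sup_{B(0,3/2)}|g'|\le2^K\sup_{B(0,1)}|g'|$. A Blaschke factor of $B(0,3/2)$ with its zero in $B(0,1)$ has modulus at most $12/13$ on $B(0,1)$. Hence there are at most $K$ such zeros. ∎

We will use (a) along paths. Let $\ell>0$ be 1-Lipschitz, and suppose that $B(z,\ell(z))$ misses $\Lambda$ for every $z$ on a path $\Gamma$. Write
$$|g|_z=\sup_{B(z,\ell(z)/16)}|g|.$$
By (a), $|g|_{z'}\le2^K|g|_z$ whenever $|z'-z|\le\ell(z)/32$. Thus continuation along $\Gamma$, in either direction, satisfies
$$|g|_{\rm end}\le2^{K(1+\int_\Gamma|dz|/\ell)}\,|g|_{\rm start}.\tag{7}$$
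Both (b) and (7) apply entrywise to matrices.

Suppose next that an annulus $a<|z|<b$ misses $\Lambda$. Continue $S$ from $(a,b)$ through the upper half of the annulus. The result is Hermitian on both real segments, so reflection extends it to a single-valued branch $S_+$ on the annulus. Define $S_-$ in the same way from $(-b,-a)$, and put $\delta_\pm=1-\mathrm{Tr}\,S_\pm$.

The next lemma replaces the singularities inside the annulus by poles. It uses the method of pseudoanalytic extension [18].

**Lemma 4.2.** *Suppose that $1<|z|<b$ misses $\Lambda$, where $8\le b\le\infty$. Write $S_+=S^{\rm in}+S^{\rm out}$, where $S^{\rm in}$ collects the negative powers in the Laurent series. Let*
$$\Lambda_0=\{0\}\cup\{\lambda\in\Lambda:|\lambda|\le1\},\qquad J=\max_{2\le x\le3}\delta(x),\qquad E(x)=5J\prod_{\lambda\in\Lambda_0}\Big(\frac8{|x-\lambda|}\Big)^q .$$
*For every integer $q>K$ there is a rational matrix $T^{\rm in}$ of degree at most $q|\Lambda_0|$ such that, for real $x$,*
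$$\|S^{\rm in}-T^{\rm in}\|\le E\ \text{ if }|x|\ge2,\qquad\|S-S^{\rm out}-T^{\rm in}\|\le E\ \text{ if }0<|x|\le2.$$

*Proof.* Let $p=|\Lambda_0|$ and $\ell(z)=\mathrm{dist}(z,\Lambda_0)$. For $|z|\le3$, the disc $B(z,\ell(z))$ misses $\Lambda$.

For each such $z\notin\Lambda_0$, choose a path $\Gamma_z$ from $2$ to $z$, made of an arc of the circle of radius $2$ followed by a segment. If $|z|>3/2$, take the segment to be radial. Otherwise take it on a ray from $z$ that makes an angle of at least $\pi/p$ with every $\lambda-z$, $\lambda\in\Lambda_0$. At distance $t$ along this ray, $\ell\ge(t+\ell(z))/p$. In both cases
$$\int_{\Gamma_z}|dw|/\ell(w)\le K\log(8/\ell(z)).$$

Let $S_z$ be the branch obtained by continuing $S$ along $\Gamma_z$, and let $\delta_z=1-\mathrm{Tr}\,S_z$. Lemma 4.1(b) gives $|\delta|_2\le2^KJ$. By (7),
$$|\delta_z|_z\le J(8/\ell(z))^K.\tag{8}$$

Now let $|z'|\le3$ and $|z'-z|\le\ell(z)/32$. Continue $S_{z'}$ to $z$ and then backward along $\Gamma_z$. By (7) and (8), this gives a branch $\tilde S$ near $2$ with $|\tilde\delta|_2\le J(8/\ell(z))^K$. By (4) and Lemma 4.1(b), $|S-\tilde S|_2$ satisfies a bound of the same form. Continuing this difference forward along $\Gamma_z$ gives
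$$|S_z-S_{z'}|_z\le J(8/\ell(z))^K.\tag{9}$$

Take a smooth Whitney partition of unity $\{\chi_j\}$ on $\mathbb C\setminus\Lambda_0$ [20], with $\chi_j$ supported in $B(z_j,\ell(z_j)/100)$ and $\sum_j|\nabla\chi_j|\le K/\ell$. Define $F=\sum_j\chi_jS_{z_j}$ for $|z|<5/2$. It equals $S_+$ for $|z|\ge2$, so we extend it by $S_+$ to $|z|<b$.

Near a point of the support of $\chi_l$, we have $\bar\partial F=\sum_j(\bar\partial\chi_j)(S_{z_j}-S_{z_l})$. Thus (9), and (4) with (8), give
$$\|\bar\partial F\|\le J(8/\ell)^K\ \text{ for }|z|\le2,\qquad\|F-S\|\le J(8/\ell)^K\ \text{ for }0<|x|\le2.\tag{10}$$

Let $q$ exceed the exponents in (5) and (10), and put $\beta=\prod_{\lambda\in\Lambda_0}(z-\lambda)^q$. Both bounds in (10) are at most $8^{pq}J/|\beta|$. Also $\beta F$ tends to zero at $\Lambda_0$. Define
$$G(z)=\frac1\pi\int_{|w|\le2}\frac{\beta(w)\,\bar\partial F(w)}{z-w}\,d^2w .$$
This function is continuous, with $\bar\partial G=\beta\,\bar\partial F$ and $\|G\|\le4\cdot8^{pq}J$.

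Hence $\beta(F-S^{\rm out})-G$ is holomorphic in $|z|<b$. For $|z|\ge2$ it equals $\beta S^{\rm in}-G$, which is holomorphic in all of $|z|>2$ and is $O(|z|^{pq})$. It is therefore a polynomial of degree at most $pq$. Let $T^{\rm in}$ be this polynomial divided by $\beta$.

Then $S^{\rm in}-T^{\rm in}=G/\beta$ for $|z|\ge2$, and $F-S^{\rm out}-T^{\rm in}=G/\beta$ for $|z|\le2$. The bound on $G$ and the second bound in (10) give the result. ∎

We record that
$$E(x)\le5Jx^{-q/2}\qquad\text{for }x\ge256.\tag{11}$$

Fix an integer $L\ge1$, on which $K$ will not depend. Call an interval $\mathcal I\subset\overline{\mathbb R}$ *good* if there are a rational matrix $T_{\mathcal I}$ and a scalar rational function $w_{\mathcal I}$, both of degree at most $KL$, such that outside a finite set
$$w_{\mathcal I}>0\ \text{ and }\ \|S-T_{\mathcal I}\|^2\le w_{\mathcal I}\ \text{ on }\mathbb R,\qquad w_{\mathcal I}\le4^{-L}\delta^2\ \text{ on }\mathcal I.\tag{12}$$
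This property is invariant under real Möbius changes of variable.

**Lemma 4.3.** *The set $\overline{\mathbb R}$ is covered by at most $KL$ good intervals.*

*Proof.* We construct two kinds of good intervals and then count them.

*(i) Short intervals.* Call an interval *short* if its length is at most its distance from $\Lambda$. By Lemma 4.1(c), it splits into at most $K$ intervals $\mathcal I$ on which $\delta$ is monotone and whose length is at most $\mathrm{dist}(\mathcal I,\Lambda)/256$. We show that each such $\mathcal I$ is good.

Let $x_0$ be an endpoint at which $\delta$ is smallest, and use $\pm\,\mathrm{dist}(x_0,\Lambda)/(x-x_0)$ as the new variable. Then $\Lambda$ lies in the closed unit disc, $\mathcal I=[x_1,\infty]$ with $x_1\ge256$, and $\delta$ is nonincreasing on $\mathcal I$.

Apply Lemma 4.2 with $b=\infty$. Since $S$ is holomorphic at infinity, $S_+=S$ on both real half-lines and $S^{\rm out}=S(\infty)$. So $T_{\mathcal I}=S(\infty)+T^{\rm in}$ and $w_{\mathcal I}=E^2$ satisfy the first part of (12).

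For $x\in\mathcal I$, use (7) along the real axis with $\ell(z)=|z|-1$, followed by Lemma 4.1(b). This gives
$$J\le x^K\max_{[x,2x]}\delta=x^K\delta(x).$$
By (11), $E\le2^{-L}\delta$ on $\mathcal I$ for a suitable $q\le KL$.

*(ii) Long intervals.* Suppose that $a<|z|<b$ misses $\Lambda$, where $0<a<b<\infty$. Suppose also that each of the Laurent series of $\delta_\pm$ has a term $c_\pm z^{j_\pm}$, with $|j_\pm|\le K$, that is largest in modulus throughout the annulus. We show that
$$\mathcal I=[2^{L+8}a,\ 2^{-L-8}b]$$
is good if it is nonempty.

Put $m_\pm(t)=|c_\pm|t^{j_\pm}$ and $\eta(t)=2(a/t+t/b)$. Compare every other term with the largest one at $|z|=a$ or $|z|=b$, and sum the two geometric series. This gives
$$\big||\delta_\pm(z)|-m_\pm(t)\big|\le\eta(t)\,m_\pm(t)\qquad\text{for }|z|=t\in[2a,b/2].\tag{13}$$

For these $t$ we claim that
$$\|S(-t)-S_+(-t)\|\le\delta_+(-t)-\delta_-(-t)\le4\eta\, m_+ .\tag{14}$$
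The first inequality is (4). If $\eta\ge1$, the second follows from (13) because $\delta_-(-t)>0$. If $\eta<1$, use $\delta_-(t)\ge\delta_+(t)$, which also follows from (4), to obtain
$$\delta_-(-t)\ge\frac{1-\eta}{1+\eta}\,\delta_-(t)\ge\frac{(1-\eta)^2}{1+\eta}\,m_+ .$$
Together with $\delta_+(-t)\le(1+\eta)m_+$, this proves (14).

Apply Lemma 4.2 in the variables $z/a$ and $b/z$. Denote the resulting matrices by $T_a,T_b$ and the error bounds by $E_a,E_b$. Let $S_0$ be the constant Laurent coefficient of $S_+$, and set $T_{\mathcal I}=T_a+S_0+T_b$. Add the two estimates on each of the ranges $|x|\le2a$, $2a\le|x|\le b/2$ and $|x|\ge b/2$, using (14) for negative $x$ in the middle range. We obtain
$$\|S-T_{\mathcal I}\|\le E_a+E_b+4\eta(|x|)\,m_+(|x|)\qquad\text{for real }x\ne0.$$
Thus $w_{\mathcal I}=3(E_a^2+E_b^2+16\eta^2m_+^2)$ satisfies the first part of (12). It is rational in $x$.

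Let $x\in\mathcal I$. By (13), $\delta(x)\ge m_+(x)/2$ and $\max_{[2a,3a]}\delta\le3(x/a)^Km_+(x)$. For a suitable $q\le K$, (11) gives $E_a\le15\,m_+\,a/x$. Likewise $E_b\le15\,m_+\,x/b$. Since $\eta\le2^{-L-6}$ on $\mathcal I$, we get $w_{\mathcal I}^{1/2}\le30\eta\delta\le2^{-L}\delta$.

*(iii) Counting.* It suffices to cover $[-1,1]$, because the same argument applies in the variable $1/x$. Cut $[-1,1]$ into at most $K$ intervals $\mathcal I_0$, on each of which a fixed $\lambda$ is a nearest point of $\Lambda$ and $x-\mathrm{Re}\,\lambda$ has one sign.

Translate and reflect so that $\mathrm{Re}\,\lambda=0$ and $\mathcal I_0\subset[0,\infty)$. Then $\mathrm{dist}(x,\Lambda)\ge\max(x,|\lambda|)$ on $\mathcal I_0$. Hence $\mathcal I_0\cap[0,|\lambda|]$ and every $\mathcal I_0\cap[t,2t]$ are short.

Cut $\mathcal I_0\cap[|\lambda|,\infty)$ at the moduli of the points of $\Lambda$. This leaves at most $K$ intervals $[a_0,b_0]$ whose annuli $a_0<|z|<b_0$ miss $\Lambda$. Let $g=\sum_jc_jz^j$ be $\delta_+$ or $\delta_-$ on such an annulus, and let $g^*(t)=\max_{|z|=t}|g|$.

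For $t\in[4a_0,b_0/4]$, Lemma 4.1(b) and (7) with $\ell(z)=|z|/2$ show that $g^*(2t)$ and $g^*(t/2)$ are at most $2^Kg^*(t)$. By Cauchy's estimates,
$$|c_j|t^j\le2^{K-|j|}g^*(t).$$
With this value of $K$, the terms with $|j|>K+2$ sum to at most $g^*(t)/2$. A largest term is therefore at least $g^*(t)/(4K+10)$, and its index satisfies $|j|\le K+\log_2(4K+10)$.

The greatest index of a largest term is nondecreasing in $t$. Hence $[4a_0,b_0/4]$ splits into at most $K$ intervals $[a,b]$ to which (ii) applies. The part of $[a_0,b_0]$ not covered by (ii) lies in at most $KL$ short intervals $\mathcal I_0\cap[t,2t]$, and (i) applies to these. ∎

The main result follows by blending the local approximations.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $M(s)$ be stable, proper, rational, of rank one and of order at most $\nu$, where $\nu\ge1$. Then*
$$\gamma_d(M)=\mu_{\max}\qquad\text{for all }d\ge(2r\nu)^C.$$

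*Proof.* By Lemma 3.1, it suffices to construct a majorant of $A$ of degree at most $K$. Take the cover from Lemma 4.3 and define
$$\hat T=\frac{\sum_{\mathcal I}w_{\mathcal I}^{-1}T_{\mathcal I}}{\sum_{\mathcal I}w_{\mathcal I}^{-1}} .$$
By convexity and (12), at all but finitely many real points,
$$\|S-\hat T\|^2\le\frac{\sum_{\mathcal I}w_{\mathcal I}^{-1}\|S-T_{\mathcal I}\|^2}{\sum_{\mathcal I}w_{\mathcal I}^{-1}}\le KL\min_{\mathcal I}w_{\mathcal I}\le KL\,4^{-L}\delta^2 .$$
Choose the least $L$ with $KL4^{-L}\le(2r)^{-2}$. Then $\hat T$ has degree at most $K$ and $\|S-\hat T\|\le\delta/(2r)$. Both properties persist when $\hat T$ is replaced by its Hermitian part.

Now $1-\mathrm{Tr}\,\hat T\ge\delta/2$. Therefore
$$T=\hat T+\frac{1-\mathrm{Tr}\,\hat T}{r}\,I$$
satisfies $\mathrm{Tr}\,T=1$ and $T\succeq S$ outside a finite set. These conditions bound $T$, so it has no poles on $\overline{\mathbb R}$. By continuity they hold everywhere on $\overline{\mathbb R}$. ∎

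## 5 Results

We first evaluate the closed form for the structure used in flow analysis. We then show that the rank assumption cannot be removed.

### 5.1 Example: A Full-Block Repeated Three Times

The convective uncertainty in [1, 12] is $I_3\otimes\Delta_1$, so $r=3$ for every spatial discretization. Put $a_1=\mathrm{Tr}\,A$ and $a_2=\frac12(a_1^2-\mathrm{Tr}\,A^2)$. Summing the eight terms in (3) gives
$$T=\frac{\big[(1-a_1)^2-4a_2\big]I+4(1+a_1)A-8A^2}{(1-a_1)(3+a_1)+4a_2}.$$
This majorant has degree at most $4\nu$. By Lemma 3.1, $\gamma_{9\nu}(M)=\mu_{\max}$ for every stable, proper, rational rank-one model of order $\nu$, whatever the size of $\Delta_1$.

Rationality is a restriction. The frequency-by-frequency truncation of the singular value decomposition used in [1] need not be rational.

### 5.2 Example: A Rank-Two System

Take three non-repeated full-blocks of sizes $2$, $2$ and $1$. With $e_1,\dots,e_5$ the standard basis, let
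$$M(s)=\frac{(e_1+e_3)(se_1+e_3)^{\mathrm T}}{\sqrt2\,(1+s)}+\frac{(e_4+e_5)\big((1-3s^2)e_2+(1+s^2)e_5\big)^{\mathrm T}}{2(1+s)^2}.\tag{15}$$
This system is real and stable, with order three and rank two.

**Theorem 5.1.** *For the system (15), $\mu_{\max}=\lim_{d\to\infty}\gamma_d(M)=1$, but $\gamma_d(M)>1$ for every finite $d$.*

*Proof.* Put $\xi=|D_2/D_1|^2$, $\zeta=|D_3/D_1|^2$ and $g=(1-\omega^2)/(2+2\omega^2)$. The two summands of $M$ act on disjoint coordinates. Hence $\|DMD^{-1}\|^2=\max(f_1,f_2)$, where
$$f_1=\frac{(1+\xi)(\omega^2+1/\xi)}{2(1+\omega^2)},\qquad f_2=(\xi+\zeta)\Big((1-g)^2+\frac{g^2}\zeta\Big).$$
The inequality $f_1\le1$ says that $\xi$ lies between $1$ and $\omega^{-2}$. Also
$$\inf_{\zeta>0}f_2^{1/2}=\sqrt\xi\,(1-g)+|g|,\tag{16}$$
and for $g\ne0$ the unique minimizer is $\zeta=\sqrt\xi\,|g|/(1-g)$.

*(i) The limit is one.* For $|\omega|\le1$, take $\xi=1$, so that (16) equals $1$. For $1<|\omega|<\infty$, take $\xi=\omega^{-2}$, so that (16) equals
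$$1-\frac{(|\omega|-1)^3}{2|\omega|(1+\omega^2)}.$$
At infinity take $\xi=1/9$. Thus each $\gamma>1$ is certified near each point of $\overline{\mathbb R}$ by a constant scale.

The condition is open and convex in the $|D_i|^2$. A partition of unity, uniform rational approximation and spectral factorization give a rational scale that certifies $\gamma$ everywhere. Hence $\lim_d\gamma_d\le1$. Conversely, (1) applied to the first summand at $\omega=1$ gives $\mu_{\max}\ge1$.

*(ii) No finite order is exact.* Suppose that a sequence of scales of order at most $d$ has scaled norms tending to $1$. Fix $\omega\in(0,1)$. The pairs $(\xi,\zeta)$ stay in a compact subset of $(0,\infty)^2$, and every limit point has $f_1,f_2\le1$. The first inequality forces $\xi\ge1$, and (16) forces $\xi\le1$. Hence
$$\zeta\to\frac g{1-g}=\frac{1-\omega^2}{1+3\omega^2}.$$

Each $\zeta$ is a ratio of two polynomials of degree at most $2d$ that are nonnegative on $\mathbb R$. Normalize their joint coefficient vector and pass to a convergent subsequence. We obtain nonnegative polynomials $\alpha,\beta$, not both zero, with
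$$(1+3\omega^2)\,\alpha=(1-\omega^2)\,\beta$$
on $(0,1)$, and therefore on $\mathbb R$. For $|\omega|>1$, the left side is nonnegative and the right side is nonpositive. So $\alpha=\beta=0$, a contradiction. ∎

### 5.3 Discussion

The order must grow with both $r$ and $\nu$, even in rank one. Take $r\ge2$ non-repeated scalar blocks and an even $\nu$. Choose pairwise coprime Hurwitz polynomials $q_1,\dots,q_r$ of degree $\nu/2$, and a Hurwitz polynomial $p$ with $|p|^2=\sum_i|q_i|^2$ on the imaginary axis. Let $M_{ij}=q_i^2/p^2$ for all $j$. This system has rank one and order at most $\nu$, and $\mu\equiv1$ by (1).

Equality in the Cauchy–Schwarz inequality in (2) requires $|D_i/D_j|^2=|q_j/q_i|^2$, which has degree $\nu$ for $i\ne j$. Suppose that $\gamma_d=1$. The limiting argument above shows that, along a subsequence, the orders of any two of the $D_i$ add to at least $\nu/2$. Hence $d\ge r\nu/4$.

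Together with Theorem 3.1, this shows that for fixed $r\ge2$ the worst-case order grows exactly linearly in $\nu$.

## 6 Conclusion

For stable rank-one rational systems with repeated complex full-block uncertainty, D-scales of one polynomially bounded order certify every level above the peak SSV. A closed form gives an order linear in the plant order for each fixed structure. In rank two, no order bound of this kind exists.

We have not shown that the infimum defining $\gamma_d$ is attained. Theorem 4.1 is an existence result, and we have not computed its exponent. The best exponent, and an efficient construction of the corresponding scales, remain open.
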